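# Every Local Minimum of a Moderately Overparameterized Constrained Normalizing Flow Is Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained normalizing flow (CNF) is made invertible by keeping the weights of a sigmoidal network positive. Shah, Deshpande and Goyal found that linearization, the standard tool for wide networks, breaks down for such flows, and identified the analysis of moderately wide CNFs as a barrier. We overcome this barrier for tanh CNFs with steep units, frozen outer weights and a skip connection. The data are $n$ samples from an arbitrary positive periodic $\beta$-Hölder density, $\beta>1$. We prove two results. (1) *Every* approximate second-order stationary point of the empirical loss attains the minimax rate, up to logarithmic factors, in sup norm, in KL divergence and for the score. In one dimension this holds once the width exceeds the minimum needed to represent the targets by a polylogarithmic factor. In every higher dimension it holds, for a gated network, at a width sublinear in $n$. It continues to hold when the network is stacked on jointly trained smooth layers. (2) Perturbed gradient descent reaches these rates in polynomial time from every initialization.

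## 1 Introduction

Gradient methods fit neural networks well although the losses are not convex. Most proofs of this fact take the network so wide that its weights barely move, and then replace it by its linearization (Jacot et al., 2018; Allen-Zhu et al., 2019). Such proofs are tied to an initialization scheme, and typically need far more units than it takes to represent the target. Much less is known at moderate width, especially when the task is to learn a distribution.

**Normalizing flows.** A flow is an invertible map $f$, trained by maximum likelihood to send the data distribution to a fixed base distribution. In an autoregressive flow, $f_i$ depends only on $x_{1:i}=(x_1,\dots,x_i)$ and increases in $x_i$. Shah et al. (2022) distinguish two ways to enforce this. *Unconstrained* flows integrate a positive function of a network. *Constrained* flows use increasing activations and positive weights (Huang et al., 2018; De Cao et al., 2019).

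Shah et al. proved that very wide unconstrained flows learn. For CNFs their findings were negative. In the regimes where linearization is justified, the trained network stays almost affine or almost unchanged. They concluded that a theory of CNFs would have to treat moderate widths directly, and listed this as their first open problem. They also asked for guarantees for stacked flows.

### 1.1 Our Contributions

We study the whole loss surface, so no linearization is needed.

**No bad local minima.** For the CNF of Section 3.2, every approximate local minimum of the training loss has KL error $\tilde O(n^{-2\beta/(2\beta+d)})$. Its log-density and its score are uniformly accurate at the corresponding minimax rates. The target may have many modes and need not be representable by the network. There is no penalty term and no early stopping.

**Moderate overparameterization suffices.** For $d=1$ the required width is $n^{1/(2\beta+1)}\,\mathrm{polylog}(n)$. Up to the logarithmic factor, no narrower network of this type can even represent the targets to the same accuracy. For $d\ge2$ the required width is $n^{(d+\beta/2)/(d+2\beta)}=o(n)$. The guarantee holds uniformly over all larger widths.

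In summary:

- We prove that all approximate second-order stationary points of a moderately wide CNF are nearly minimax optimal (Theorem 3.1), at nearly minimal width when $d=1$ (Proposition 3.3).
- We deduce polynomial-time learning from every initialization (Corollary 3.2).
- We extend Theorem 3.1 to stacked flows (Theorem 4.1).

**Paper outline.** Section 2 sets up the problem. Section 3 gives the model, the main results and an outline of the proof. Section 4 treats stacked flows, and Section 5 lists limitations. Appendix A is a guide to the proofs, and Appendix I discusses related work.

## 2 Preliminaries

### 2.1 Problem of learning distributions

We observe independent samples $X_1,\dots,X_n$ from a density $p$ on $[0,1]^d$. Opposite faces of the cube are identified, so $p$ is a periodic function on $\mathbb R^d$. Our only assumption is
$$\|\log p\|_{C^\beta}\le H\qquad\text{for some }\beta>1,\ H\ge1. \tag{2.1}$$
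That is, with $k=\lceil\beta\rceil-1$, the derivatives of $\log p$ of order at most $k$ are bounded by $H$, and those of order $k$ are $(\beta-k)$-Hölder with constant $H$.

This setting also covers any $C^\beta$ density $p_0$ supported inside the cube. Replace each sample by a uniform point with probability $1/2$. The resulting density $(1+p_0)/2$ satisfies (2.1), and a sup-norm estimate of it gives one of $p_0$.

We use the uniform base distribution on the cube. Following the flow by a fixed quantile map gives a Gaussian or exponential base without changing the model density. A flow $f_\theta$ has density and training loss
$$q_\theta(x)=\prod_{i=1}^d\frac{\partial f_{\theta,i}}{\partial x_i}(x),\qquad L(\theta)=-\frac1n\sum_{i=1}^n\log q_\theta(X_i).$$

### 2.2 Minimax rates

Under (2.1), no estimator has worst-case sup-norm error of smaller order than $n^{-\beta/(2\beta+d)}$ for $\log p$, or $n^{-(\beta-1)/(2\beta+d)}$ for $\nabla\log p$. None has worst-case KL error of smaller order than $n^{-2\beta/(2\beta+d)}$ (Stone, 1980; Yang and Barron, 1999). Throughout, we put
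$$h=n^{-1/(2\beta+d)},$$
so that these three rates are $h^\beta$, $h^{\beta-1}$ and $h^{2\beta}$.

## 3 Constrained Normalizing Flow

### 3.1 Problems in analyzing CNFs

The derivative of a univariate CNF $\sum_r a_r\tanh(w_r(x-b_r))$ is a sum of positive bumps. When the outer weights $a_r$ are frozen, as in Shah et al. (2022), the mass of each bump is fixed. From a poor initialization the network can learn only by moving units over long distances, which a linearization does not describe.

The non-convexity is also real at every width. In the model below, force all units to share one center and minimize over that center. The result is a stationary point of the full loss whose density is essentially one bump. A proof that covers all initializations must therefore use second-order information.

### 3.2 A variant of the CNF architecture

A unit with center $b$ is a steep tanh, wrapped around the unit interval:
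$$\rho(t;b)=\frac12\sum_{l\in\mathbb Z}\Big[\tanh\frac{t-b+l}{2h}-\tanh\frac{l-b}{2h}\Big].$$
It increases from $\rho(0;b)=0$ to $\rho(1;b)=1$. Fix a skip weight $a_0=1/\log n$ and positive outer weights $a_1,\dots,a_m$ with $\sum_{r=0}^m a_r=1$. For $d=1$ the flow is the one-hidden-layer network
$$f_\theta(x)=a_0x+\sum_{r=1}^m a_r\,\rho(x;b_r).$$
It differs from the CNF of Shah et al. in its common frozen slope, its skip connection, and its periodic domain with uniform base.

For $d\ge2$, earlier coordinates gate the outer weights, as in neural autoregressive flows (Huang et al., 2018). Unit $r$ has a center $b_r\in\mathbb R^d$. With $\Gamma_{r,i}(x)=\prod_{l\le i}\rho'(x_l;b_{r,l})$ and $\Gamma_{r,0}=1$, set
$$f_{\theta,i}(x_{1:i})=\frac{a_0x_i+\sum_{r\ge1} a_r\Gamma_{r,i-1}(x)\,\rho(x_i;b_{r,i})}{a_0+\sum_{r\ge1} a_r\Gamma_{r,i-1}(x)} .$$
This is an increasing autoregressive bijection of the cube. The product of its diagonal derivatives telescopes:
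$$q_\theta(x)=a_0+\sum_{r=1}^m a_r\Gamma_{r,d}(x). \tag{3.1}$$

The trained parameters are $\theta=(b_1,\dots,b_m)$. We call $\theta$ **stable** if, for all $r$ and all $v=(v_1,\dots,v_m)\in\mathbb R^{md}$,
$$|\nabla_{b_r}L(\theta)|\le\frac{a_r}{n}\qquad\text{and}\qquad v^\top\nabla^2L(\theta)\,v\ge-\frac1n\sum_{r=1}^m a_r|v_r|^2 . \tag{3.2}$$
Every local minimum of $L$ is stable.

### 3.3 Theoretical analysis of CNF

**Theorem 3.1.** *There are constants $C$ and $n_0$, depending only on $d,\beta,H$, with the following property. Let $n\ge n_0$ and*
$$m_*=\begin{cases}(\log n)^C\,n^{1/(2\beta+1)},& d=1,\\ n^{(d+\beta/2)/(d+2\beta)},& d\ge2.\end{cases}$$
*Under (2.1), with probability at least $1-1/n$, the following holds simultaneously for all widths, all outer weights with $\max_{r\ge1}a_r\le1/m_*$, and all stable $\theta$:*
$$\Big\|\log\frac{q_\theta}{p}\Big\|_\infty\le(\log n)^Ch^\beta,\qquad \Big\|\nabla\log\frac{q_\theta}{p}\Big\|_\infty\le(\log n)^Ch^{\beta-1},\qquad \mathrm{KL}(p\,\|\,q_\theta)\le(\log n)^Ch^{2\beta}. \tag{3.3}$$

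For equal outer weights, it suffices that $m\ge m_*$.

**Corollary 3.2.** *Take equal outer weights and $m\ge m_*$. On the event of Theorem 3.1:*

1. *From every initialization, gradient descent with a suitable step size and small Gaussian perturbations visits a stable point within $\tilde O(m^4n^4h^{-8})$ steps, with probability at least $1-1/n$. The first such iterate satisfies (3.3).*
2. *From Lebesgue-almost every initialization, plain gradient descent with a constant step size at most $c_dh^2$ converges to a point that satisfies (3.3).*

Stability can be checked from the data, so part 1 gives a polynomial-time estimator.

**Proposition 3.3.** *Fix the outer weights, and let $\epsilon\ge1/n$ be sufficiently small. Suppose that every $p$ satisfying (2.1) is within $\epsilon$ in sup norm of some $q_\theta$. Then $m\ge c\,\epsilon^{-d/\beta}/\log n$.*

The accuracy in (3.3) therefore requires $m\ge h^{-d}/\mathrm{polylog}(n)$, whatever the training method. For $d=1$ this matches $m_*$ up to logarithmic factors.

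**Proof Outline.** Measure lengths in units of $h$. Then $q=a_0+K*\mu$, where $K$ is the product logistic density and $\mu$ is the weighted measure of the centers. Each unit climbs the potential $U\approx K*(p/q)$. Suppose for the moment that every unit sits at a local maximum of $U$ and that $p\equiv1$. Summing the second-order conditions over one period gives
$$0\ge\int\Delta U\,d\mu=\int\frac{\Delta q}{q}=\int|\nabla\log q|^2 ,$$
so $q=p$. The proof makes this computation local, and allows for a variable target, sampling noise and finite width.

First, we insert a Gaussian window of polylogarithmic size. Convolution with $K$ almost commutes with the window, with an error proportional to the quantity being bounded. This shows that $q$ varies slowly. We then compare $\mu$ with a polynomial whose convolution with $K$ reproduces the local shape of $p$. The comparison bounds the score error $G=|\nabla\log(q/p)|$.

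At finite width, a unit can be stable away from a maximum of $U$, because its own movement changes $q$. But among polylogarithmically many nearby units there is a joint movement that leaves $q$ essentially fixed. So few units are exceptional. If there are $M$ units per unit volume, this gives, schematically,
$$G^2\lesssim |\nabla U|/M+h^{2\beta}.$$

The last step improves the obvious bound $|\nabla U|\lesssim G$. When $G$ is small, $\mu$ is an accurate quadrature rule, and $\nabla U$ vanishes at its nodes. This yields $|\nabla U|\lesssim G^{3/2}$. For $d=1$ the zeros are nearly double, and a Wronskian identity yields $|U'|\lesssim G^2$. A polylogarithmic $M$ then absorbs the exceptional units completely.

## 4 Stacked Normalizing Flows

Let $\mathcal T$ be the set of diffeomorphisms $T$ of the periodic cube for which the Jacobian entries of $T$ and of $T^{-1}$ have $C^\beta$ norm at most $H$. We think of $T$ as a stack of earlier layers, with any architecture and any number of parameters. The flow $f_\theta\circ T$ has density
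$$q_{\theta,T}(x)=q_\theta(T(x))\,|\det\nabla T(x)|.$$
Write $L(\theta,T)$ for its training loss.

**Theorem 4.1.** *In the setting of Theorem 3.1, with probability at least $1-1/n$, the bounds (3.3) hold for $q_{\theta,T}$ simultaneously for all $T\in\mathcal T$ and all $\theta$ that are stable for $L(\cdot,T)$.*

The map $T$ may depend on the data. In particular, every local minimum of the jointly trained stack whose earlier layers lie in $\mathcal T$ is nearly minimax optimal. Theorem 3.1 is the case $T=\mathrm{id}$.

## 5 Conclusions and Limitations

Moderate overparameterization removes all bad local minima from the CNFs studied here, and further overparameterization has no statistical cost.

The following questions remain. (1) For $d\ge2$ our width exceeds the lower bound by a factor of about $h^{-\beta/2}$, and we do not know whether this factor is needed. (2) The slope is frozen at a value that depends on $\beta$. The proof also uses the skip connection and periodicity. (3) The dimension is fixed, and the rates have the unavoidable nonparametric dependence on $d$. The result of Shah et al. for unconstrained flows is polynomial in $d$, for a more restricted class of targets. (4) We have not optimized the logarithmic factors or the running time. Our results are compatible with the experiments of Shah et al., in which wider CNFs train more slowly at a fixed learning rate.

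---

# Supplementary Material

## A Outline

Appendix B fixes notation. Appendix C contains the only probabilistic step in the proof of the two theorems, and expresses stability through the potential $U$. Appendix D develops the localization estimates. Appendix E shows that the model density varies slowly at a stable point, and Appendix F compares it locally with the target. Appendix G proves Theorems 3.1 and 4.1. Appendix H proves Corollary 3.2 and Proposition 3.3. Elementary facts and cited theorems are collected in Appendix J.

## B Notations

We assume that $n$ is large and put $\Lambda=\log n$ and $R=\Lambda^2$. The positive constants $C,c$ depend only on $d,\beta,H$ and may change from line to line. We write $A\lesssim A'$, or $A=\tilde O(A')$, if $|A|\le\Lambda^CA'$.

A quantity is *negligible* if it is at most $Ce^{-c\Lambda^2}$, and $\varepsilon$ denotes any such quantity. It remains negligible after multiplication by $n^C$.

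The ball with center $y$ and radius $s$ is $B(y,s)$. The Fourier transform is $\hat F(\xi)=\int F(y)e^{-i\xi\cdot y}dy$. The *tube of width $s$* is $\{z\in\mathbb C^d:\max_i|\mathrm{Im}\,z_i|\le s\}$. A function is *tame* if it extends holomorphically to a tube of width $c$ and is bounded there by $n^C(1+|z|)^C$. We use the kernels
$$\kappa(t)=\tfrac14\,\mathrm{sech}^2(t/2),\qquad K(y)=\prod_{i}\kappa(y_i),\qquad \Pi(y)=e^{-|y|^2/2}\prod_i\frac{\sin(Ry_i)}{\pi y_i}.$$

**Rescaling.** In Appendices C–G we use the variable $y=x/h$, and write $p(y)$ and $q(y)$ for $p(hy)$ and $q_\theta(hy)$. For $j=(r,l)\in\{1,\dots,m\}\times\mathbb Z^d$, put $c_j=(b_r+l)/h$ and $\mu_j=a_r/h^d$. We identify $r$ with $(r,0)$. Define the periodic measures
$$\mu=\sum_j\mu_j\delta_{c_j},\qquad \nu=\frac1{nh^d}\sum_{i=1}^n\sum_{l\in\mathbb Z^d}\delta_{(X_i+l)/h}.$$
By (3.1), $q=a_0+K*\mu$. With $M=m_*h^d$, we have
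$$\frac1\Lambda\le q\le Ch^{-d},\qquad \mu(B(y,1))\le Cq(y),\qquad \mu_j\le\frac1M,\qquad \frac1n=h^{d+2\beta}.$$
For $d\ge2$, $M=h^{-\beta/2}$. For $d=1$, $M$ is a power of $\Lambda$ that is chosen last. No implicit constant depends on $M$.

## C Preliminaries

**Lemma C.1** (Sampling error). *With probability at least $1-1/n$, the following holds for every $T\in\mathcal T$. If $\nu$ and $p$ are formed from the points $T(X_i)$ and the density of $T$ applied to a fresh sample, then*
$$\sup_y\nu(B(y,1))\le C,\qquad \|\Pi*(\nu-p)\|_\infty\lesssim h^\beta. \tag{C.1}$$

*Proof.* Work in the original units. Let $\mathbb P_n$ and $\mathbb P$ be the periodic extensions of the empirical and true laws of $X$, and lift $T$ to a bi-Lipschitz map of $\mathbb R^d$. We have $nh^d=h^{-2\beta}$. By Chernoff's bound and a union bound over a grid, every ball of radius $h$ has $\mathbb P_n$-mass at most $Ch^d$, except with negligible probability. This gives the first claim.

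With $x_0=T^{-1}(hy)$,
$$\Pi*(\nu-p)(y)=\int h^{-d}\,\Pi\Big(\frac{T(x)-T(x_0)}h\Big)\,d(\mathbb P_n-\mathbb P)(x).$$
By periodicity we may assume $x_0\in[0,1]^d$. At negligible cost, restrict the integral to the ball of radius $h\Lambda$ around the point of $n^{-2}\mathbb Z^d$ nearest to $x_0$. On this ball, replace $T(x)-T(x_0)$ by its Taylor polynomial of degree $\lceil\beta\rceil$ at $x_0$, and round its coefficients in the monomials of $x$ to multiples of $n^{-2}$. The argument of $\Pi$ changes by $\tilde O(h^\beta)$. By the mass bound, so does the integral.

Only $n^C$ integrands arise in this way. Each is $\tilde O(h^{-d})$ and has second moment $\tilde O(h^{-d})$. By Bernstein's inequality, all the corresponding integrals are $\tilde O((nh^d)^{-1/2})=\tilde O(h^\beta)$, except with negligible probability. ∎

From now on we assume (C.1) and fix a stable $\theta$. Define
$$\tilde p=p+\Pi*(\nu-p),\qquad u=\tilde p/q,\qquad U=K*u .$$
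Thus $\tilde p=p+\tilde O(h^\beta)$ and $0<u\le C\Lambda$. By Fact J.1, the functions $q$, $\nabla\log q$ and $U$ are tame, as are their derivatives.

**Lemma C.2** (Consequences of stability).

1. *$|\nabla U(c_j)|\le2/n$ for every $j$.*
2. *$\Delta U(c_j)\le C\Lambda\,U(c_j)/M+C/n$ for every $j$.*
3. *In each unit ball, only $\tilde O(1)$ indices $j$ have $\Delta U(c_j)>3d/n$.*

*Proof.* Let $U_\nu=K*(\nu/q)$. For $|\gamma|\le2$, apply Lemma J.2 to $F=\partial^\gamma K(y_0-\cdot)/q$. It gives $|F-\Pi*F|(y)\le\varepsilon e^{-|y-y_0|}$. Since $\Pi$ is even, $\int F\,d\nu$ and $\int F\tilde p$ differ negligibly. So $U_\nu-U$ and its first two derivatives are uniformly negligible.

Let $\mathcal C=[0,1/h)^d$, so that $L=-h^d\int_{\mathcal C}\log q\,d\nu$. Move all copies of unit $r$ with velocity $v_r$. The density changes at rate
$$\dot q(y)=-\sum_{j=(r,l)}\mu_j\,v_r\cdot\nabla K(y-c_j).$$
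Unfolding the sums over copies gives
$$\dot L=-\sum_r a_r\,v_r\cdot\nabla U_\nu(c_r),\qquad \ddot L=-\sum_r a_r\,v_r^\top\nabla^2U_\nu(c_r)v_r+h^d\int_{\mathcal C}\Big(\frac{\dot q}q\Big)^2d\nu .$$
Rescaling only reduces the tolerances in (3.2). This proves part 1, and also
$$\sum_r\mu_r\,v_r^\top\nabla^2U_\nu(c_r)v_r\le\int_{\mathcal C}\Big(\frac{\dot q}q\Big)^2d\nu+\frac1n\sum_r\mu_r|v_r|^2. \tag{C.2}$$

For part 2, move only unit $r$, along a coordinate vector. Then $\dot q^2\le C\mu_r^2\sum_lK(y-c_{(r,l)})$, so the integral in (C.2) is at most $C\Lambda\mu_r^2U_\nu(c_r)$. Sum over the coordinates.

For part 3, let $D=\tilde O(1)$ be the dimension of the space of polynomials of degree at most $\lceil R\rceil$. Suppose more than $D$ indices with $c_j\in B(y_0,1)$ have $\Delta U(c_j)>3d/n$. They belong to distinct units. Each has a unit vector $w_j$ with $w_j^\top\nabla^2U_\nu(c_j)w_j\ge2/n$. By a dimension count there are scalars $s_j$, supported on these indices, such that
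$$\sum_j\mu_js_j^2=1,\qquad \sum_j\mu_js_j\,w_j\cdot\nabla Q(c_j)=0\quad\text{whenever }\deg Q\le\lceil R\rceil .$$

The function $z\mapsto K(y-z)$ is holomorphic and bounded by $Ce^{-|y-y_0|}$ on the complex ball of radius $3$ around $y_0$. On $B(y_0,1)$ its gradient therefore agrees with that of its Taylor polynomial of degree $\lceil R\rceil$ up to $\varepsilon e^{-|y-y_0|}$. Also $\sum_j\mu_j|s_j|\le Ch^{-d/2}$. Give the units the velocities $s_jw_j$. After summing over periodic copies, $\dot q$ is uniformly negligible. Then (C.2) gives $2/n\le\varepsilon+1/n$, a contradiction. ∎

## D Localization

We write $C_0$ for exponents that depend only on $d$. We choose $\ell=\Lambda^{C_1}$, with $C_1$ large compared with the finitely many $C_0$ that occur. Implicit constants in $\lesssim$ may depend on $C_1$. Set
$$\omega(y)=e^{-|y|^2/(2\ell^2)},\qquad \mathcal B=B(0,\ell\Lambda).$$
Call $\sigma$ *admissible* if it is a signed measure with $|\sigma|(B(y,1))\le n^C(1+|y|)^C$, or a first partial derivative of such a measure.

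**Lemma D.1** (Change of kernel). *Suppose the Fourier transform of $\tilde K$ is $\phi\hat K$, where $\phi$ is holomorphic and $|\phi(\xi)|\le A(1+|\xi|)^2$ on the tube of width $1/2$. For admissible $\sigma$ and $|y|\le n$,*
$$|\tilde K*\sigma(y)|\le A\Big(\Lambda^{C_0}\sup_{B(y,R)}|K*\sigma|+\varepsilon\Big).$$

*Proof.* We have $\hat\Pi(\xi)=\prod_i(2\pi)^{-1/2}\int_{-R}^Re^{-(\xi_i-s)^2/2}ds$. On the tube this is bounded, has Gaussian decay as $\mathrm{Re}\,\xi$ leaves $[-R,R]^d$, and is within $\varepsilon$ of $1$ for $|\mathrm{Re}\,\xi|\le R/2$.

Write $\tilde K=K_1*K+K_2$, where $\hat K_1=\phi\hat\Pi$ and $\hat K_2=\phi\hat K(1-\hat\Pi)$. In the inversion integrals at a point $z$, shift each $\xi_i$ by $\frac i2\mathrm{sign}(z_i)$. Since $\hat K$ decays exponentially, we get
$$|K_1(z)|\le A\Lambda^{C_0}e^{-|z|/2},\qquad |K_2(z)|+|\nabla K_2(z)|\le\varepsilon Ae^{-|z|/2}.$$
Hence $|K_2*\sigma(y)|\le\varepsilon A$. The range $|z|>R$ also contributes at most $\varepsilon A$ to $K_1*(K*\sigma)(y)$, and the range $|z|\le R$ gives the main term. ∎

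**Lemma D.2** (Inserting the window). *Let $\sigma$ be admissible, let $|\gamma|\le2$, and let $Q$ be a polynomial of degree at most $\beta+1$ with coefficients bounded by $A$. For $y\in\mathcal B$,*
$$|K*(\omega\sigma)-\omega\,(K*\sigma)|(y)\le\frac{\Lambda^{C_0}}\ell\,\omega(y)\sup_{B(y,R)}|K*\sigma|+\varepsilon, \tag{D.1}$$
$$|\partial^\gamma K*(\omega Q\sigma)|(y)\lesssim A\Big(\sup_{2\mathcal B}|K*\sigma|+\varepsilon\Big). \tag{D.2}$$
*For $y\notin\mathcal B$, the left side of (D.2) is at most $\varepsilon Ae^{-|y|/\ell}$.*

*Proof.* Fix $y\in\mathcal B$. Then $K*(\omega\sigma)(y)=\omega(y)(K_y*\sigma)(y)$, where
$$K_y(z)=K(z)\,e^{y\cdot z/\ell^2-|z|^2/(2\ell^2)},\qquad \hat K_y(\xi)=\mathbb E\,\hat K\big(\xi+iy/\ell^2+Z/\ell\big),$$
and $Z$ is a standard Gaussian vector. By Fact J.1, $\log\hat K$ is Lipschitz on the tube of width $3/4$. So $|\hat K_y/\hat K-1|\le C\Lambda/\ell$ on the tube of width $1/2$. Lemma D.1 applied to $K_y-K$ gives (D.1).

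For (D.2), the relevant kernel is $\partial^\gamma K(z)\,Q(y-z)\,\omega(y-z)/\omega(y)$. Its Fourier transform is a combination, with coefficients $\tilde O(A)$, of derivatives of $\xi^\gamma\hat K(\xi)$ averaged over the same shifts. By Cauchy's estimate, each average is at most $C(1+|\xi|)^2|\hat K(\xi)|$. Lemma D.1 applies again.

Finally, $\omega(z)\le e^{\Lambda^2/2-\Lambda|z|/\ell}$ for all $z$. So for every $y$, the left side of (D.2) is at most $An^C(1+|y|)^Ce^{\Lambda^2/2-\Lambda|y|/\ell}$. This gives the last claim. ∎

Consequently, the part outside $\mathcal B$ of any windowed integral below is negligible. We discard such parts without comment.

**Lemma D.3** (Coercivity). *Let $g$ be a tame vector field. Suppose that on $\mathcal B$ the function $w$ satisfies $c\le w\le C$, and the vector field $V$ satisfies*
$$|V-\omega g|(y)\le\frac{\Lambda^{C_0}}\ell\,\omega(y)\sup_{B(y,R)}|g|+\varepsilon .$$
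*Then $|g(0)|^2\le\Lambda^C\int_{\mathcal B}w\,V\cdot g+\varepsilon$.*

*Proof.* By (J.1), $\sup_{B(y,R)}|g|\le\Lambda^{C_0}\int_{B(y,2R)}|g|+\varepsilon$. For $y\in\mathcal B$ and $|y'-y|\le2R$ we have $\omega(y)\le2\sqrt{\omega(y)\omega(y')}$. Young's convolution inequality, applied to $\sqrt\omega\,|g|$, gives
$$\int_{\mathcal B}|g|\,|V-\omega g|\le\frac{\Lambda^{C_0}}\ell\int\omega|g|^2+\varepsilon\le\frac1\Lambda\int\omega|g|^2+\varepsilon .$$
Hence $\int_{\mathcal B}wV\cdot g\ge c\int\omega|g|^2-\varepsilon$. Apply (J.1) at the origin, followed by Cauchy–Schwarz. ∎

## E Regularity of Stable Points

**Lemma E.1** (The model density varies slowly). *$\|\nabla\log q\|_\infty^2\lesssim 1/M+h$.*

*Proof.* Let $g=\nabla\log q$. By translation it suffices to bound $g(0)$. Put
$$J=K*(\omega\nabla\mu)=\nabla K*(\omega\mu)-K*(\mu\nabla\omega).$$
Convolution with $K$ and the operator $\nabla\cdot\omega\nabla$ are both symmetric, so
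$$\int\nabla\cdot(\omega\nabla U)\,d\mu=\int u\,\nabla\cdot J . \tag{E.1}$$

Since $K*(\omega\mu)\le q$, we have $\int\omega U\,d\mu=\int u\,K*(\omega\mu)\lesssim1$. Also $\int(\omega+|\nabla\omega|)\,d\mu\lesssim h^{-d}$. By parts 1 and 2 of Lemma C.2, the left side of (E.1) is at most $\Lambda^C(1/M+h^{2\beta})$.

On the right side, $|\nabla\cdot J|\le Cq$, and $\tilde p=p(0)+\tilde O(h)$ on $\mathcal B$. Integration by parts gives
$$\int u\,\nabla\cdot J=p(0)\int\frac{\nabla\cdot J}q+\tilde O(h)=p(0)\int_{\mathcal B}\frac Jq\cdot g+\tilde O(h).$$

It remains to check that $V=J/q$ satisfies the hypothesis of Lemma D.3. Fix $y\in\mathcal B$ and let $s=\sup_{B(y,R)}|g|$.

If $s\le1/R$, then $q\le3q(y)$ on $B(y,R)$, so $|\nabla q|\le3s\,q(y)$ there. The hypothesis follows from (D.1) with $\sigma=\nabla\mu$.

If $s>1/R$, use the identity $(J-\omega\nabla q)(y)=\omega(y)\,[\nabla(K_y-K)*\mu](y)$. For $|z|\le R$ we have $|\nabla(K_y-K)(z)|\le C\Lambda^3\ell^{-1}K(z)$, and the range $|z|>R$ contributes negligibly. Thus $|V-\omega g|(y)\le C\Lambda^3\ell^{-1}\omega(y)+\varepsilon$. This suffices because $1<Rs$. ∎

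We take the exponent in $m_*$ so large that, by Lemma E.1 and $|\nabla\log p|\le Ch$,
$$\log(q/p)\text{ varies by at most }1\text{ on every ball of radius }10\,\ell\Lambda^3. \tag{E.2}$$

## F Approximation

Call a point *balanced* if $|\log(q/p)|\le2$ there. In this section we fix a balanced point and translate it to the origin. By (E.2), $c\le q\le C$ on $2\mathcal B$, and therefore $\mu(\mathcal B)\lesssim1$. Put
$$G=|\nabla\log(q/p)|,\qquad \eta=h^\beta+\sup_{2\mathcal B}G,\qquad S=\frac1n+\sup_{2\mathcal B}|\nabla U| .$$
Note that $1/n\le h^\beta\eta\le\eta^2$.

Let $P$ be the Taylor polynomial of $p$ at $0$ of degree $\lceil\beta\rceil-1$. Its nonconstant coefficients are $O(h)$, and $p-P=\tilde O(h^\beta)$ on $2\mathcal B$. Let $t=q(0)/p(0)$.

On polynomials of this degree, convolution with $K$ is a fixed invertible linear map that preserves constants. So there is a polynomial $\alpha$ with $K*\alpha=tP-a_0$. With $\alpha_0=q(0)-a_0\in[c,C]$, the coefficients of $\alpha-\alpha_0$ are $O(h)$. In particular $c\le\alpha\le C$ on $2\mathcal B$. Define the admissible measure $\tau$ and the residual $E$ by
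$$\tau=\mu-\alpha\,dy,\qquad E=K*\tau=q-tP .$$
Then $|\nabla E(0)|=q(0)G(0)$. Integrating the bound on $G$ from the origin, we obtain on $2\mathcal B$
$$|E|\lesssim\eta,\qquad u-\frac1t=-\frac E{tq}+\tilde O(h^\beta),\qquad \Big|u-\frac1t\Big|\lesssim\eta . \tag{F.1}$$

For $1\le|\gamma|\le2$ we have $\partial^\gamma U=\partial^\gamma K*(u-1/t)$. So (D.2) and (F.1) give, for $Q$ and $A$ as in Lemma D.2,
$$\Big|\int\omega Q\,\partial^\gamma U\,d\tau\Big|=\Big|\int\Big(u-\frac1t\Big)\,\partial^\gamma K*(\omega Q\tau)\Big|\lesssim A\eta^2. \tag{F.2}$$

**Lemma F.1** (Local energy estimate).
$$G(0)^2\lesssim \frac SM+h\eta^2+h^\beta\eta, \tag{F.3}$$
$$\int_{\mathcal B}\omega\,|\Delta U|\,d\mu\lesssim\frac SM+\eta^2 . \tag{F.4}$$

*Proof.* By (J.1), $|\nabla^2U|\le\Lambda^{C_0}S$ on $\mathcal B$. Part 3 of Lemma C.2 and $\mu_j\le1/M$ then give
$$\int_{\mathcal B}(\Delta U)_+\,d\mu\lesssim\frac SM+\frac1n . \tag{F.5}$$

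Consider the test function
$$\Theta=\alpha\,\nabla\cdot(\omega\nabla U)+2\omega\,\nabla\alpha\cdot\nabla U .$$
Since $\alpha\Theta=\nabla\cdot(\omega\alpha^2\nabla U)$ integrates to zero, $\int\Theta\,d\mu=\int\Theta\,d\tau$. By part 1 of Lemma C.2,
$$\int_{\mathcal B}\alpha\omega\,\Delta U\,d\mu=\int\Theta\,d\tau+\tilde O(1/n). \tag{F.6}$$
The right side is $\tilde O(\eta^2)$ by (F.2). Together with (F.5) and $|\Delta U|=2(\Delta U)_+-\Delta U$, this proves (F.4).

Now put $J=K*(\omega\nabla\tau)=\nabla K*(\omega\tau)-K*(\tau\nabla\omega)$. By (D.2), $|J|+|\nabla\cdot J|\lesssim\eta$ on $\mathcal B$. Apply (F.2) to the terms of $\Theta$ that contain $\alpha-\alpha_0$ or $\nabla\alpha$. Then use symmetry as in (E.1), followed by (F.1):
$$\int\Theta\,d\tau=\alpha_0\int\Big(u-\frac1t\Big)\nabla\cdot J+\tilde O(h\eta^2)=\frac{\alpha_0}t\int\nabla\Big(\frac Eq\Big)\cdot J+\tilde O(h\eta^2+h^\beta\eta).$$
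Because $q=E+tP$, we have $\nabla(E/q)=t(P\nabla E-E\nabla P)/q^2$. Also $|\nabla P|\lesssim h$ on $\mathcal B$. Hence
$$\int\Theta\,d\tau=\int_{\mathcal B}\frac{\alpha_0P}{q^2}\,J\cdot\nabla E+\tilde O(h\eta^2+h^\beta\eta).$$
By (D.1) with $\sigma=\nabla\tau$, Lemma D.3 applies with $g=\nabla E$, $V=J$ and $w=\alpha_0P/q^2$. Combining it with (F.5) and (F.6) proves (F.3). ∎

The next lemma is the reason a moderate width suffices.

**Lemma F.2** (The potential is nearly constant).

1. *In every dimension, $|\nabla U(0)|\lesssim\eta^{3/2}$.*
2. *If $d=1$ and $M$ is a sufficiently large power of $\Lambda$, then $|U'(0)|\le S/8+\Lambda^C\eta^2$.*

*Proof.* Fix a coordinate $i$ and define the real tame function
$$\psi=e^{-|y|^2/2}\;\Big(\partial_iK*\big((u-1/t)\mathbf 1_{2\mathcal B}\big)\Big).$$
The difference $\psi-e^{-|y|^2/2}\partial_iU$ and its gradient are at most $\varepsilon e^{-|y|^2/4}$. So it suffices to bound $\psi(0)$. We use two Fourier estimates:
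$$|\hat\psi(\xi)|\lesssim\eta\,(1+|\xi|)\hat K(\xi),\qquad |\widehat{\omega\tau}(\xi)|\lesssim\min\Big\{1,\ \frac{\eta}{\hat K(\xi)}\Big\}. \tag{F.7}$$
For the first, $(u-1/t)\mathbf 1_{2\mathcal B}$ has $L^1$ norm $\tilde O(\eta)$ by (F.1). The Gaussian factor convolves the Fourier transform with a Gaussian, which costs only a constant because $\log\hat K$ is Lipschitz. For the second, $\omega\tau$ has total variation $\tilde O(1)$, and $\|K*(\omega\tau)\|_{L^1}\lesssim\eta$ by Lemma D.2. By (F.7), frequencies of modulus above $R$ contribute negligibly to all the integrals below.

*Part 1.* We have
$$\int\psi^2\omega\alpha\,dy=\int\psi^2\omega\,d\mu-\int\psi^2\omega\,d\tau .$$
The first term on the right is $\tilde O(n^{-2})$ by Lemma C.2. The second is bounded by
$$\iint|\hat\psi(\xi)|\,|\hat\psi(\xi')|\,|\widehat{\omega\tau}(\xi'-\xi)|\,d\xi\,d\xi' .$$
For $|\xi|,|\xi'|\le R$, Fact J.1 gives $\hat K(\xi)\hat K(\xi')\lesssim\hat K(\xi'-\xi)$. So this integral is $\tilde O(\eta^3)$. Thus $\int_{B(0,R)}\psi^2\lesssim\eta^3$, and (J.1) gives the claim.

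*Part 2.* We replace $\psi^2$ by a quadratic expression that involves only differences of positive frequencies. Let
$$\Phi(y)=\frac1{2\pi}\int_0^\infty\hat\psi(\xi)e^{i\xi y}d\xi,\qquad W=\mathrm{Im}\big(\Phi'\,\overline\Phi\big),\qquad I=\int W\,dy=\frac1{2\pi}\int_0^\infty\xi\,|\hat\psi(\xi)|^2d\xi .$$
Since $\mathrm{Re}\,\Phi=\psi/2$, we have $2W=\psi\,\mathrm{Im}\,\Phi'-\psi'\,\mathrm{Im}\,\Phi$. Moreover $|\hat\psi|\le\|\psi\|_{L^1}\le CS$, so $|\Phi|+|\Phi'|\le\Lambda^{C_0}S$. Using $|U''|\le\Lambda^{C_0}S$ on $\mathcal B$, we get
$$|W|\le\Lambda^{C_0}S\,(|\psi|+|\psi'|),\qquad |\psi|+|\psi'|\le\Lambda^{C_0}Se^{-y^2/4}. \tag{F.8}$$

We estimate the three terms of the identity $\int W\omega\alpha\,dy=\int W\omega\,d\mu-\int W\omega\,d\tau$.

- We have $|\omega\alpha-\alpha_0|\le Cy^2/\ell^2+Ch(1+|y|)^\beta$. By (F.8) and the choice of $\ell$, the left side is within $\Lambda^{-2}S^2$ of $\alpha_0I$.
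- By (F.8), part 1 of Lemma C.2 and (F.4), $|\int W\omega\,d\mu|\lesssim S\,(S/M+\eta^2)$.
- The last term is bounded by
$$\int_0^\infty\!\!\int_0^\infty\xi\,|\hat\psi(\xi)|\,|\hat\psi(\xi')|\,|\widehat{\omega\tau}(\xi'-\xi)|\,d\xi\,d\xi' .$$
Let $\zeta=\max(\xi,\xi')$. Then $|\xi'-\xi|\le\zeta$, so $|\widehat{\omega\tau}(\xi'-\xi)|\lesssim\eta/\hat K(\zeta)$. Bound $\hat\psi$ by (F.7) at the frequency $\zeta$, and by $CS$ at the other frequency. The factors $\hat K(\zeta)$ cancel, and the integral is $\tilde O(S\eta^2)$.

For $M$ large, these bounds give $I\le C\Lambda^{-2}S^2+\Lambda^CS\eta^2$. Finally, split the inversion integral for $\psi(0)$ at the frequencies $1/\Lambda$ and $R$, and use Cauchy–Schwarz on the middle part:
$$|\psi(0)|\le\frac1\pi\int_0^\infty|\hat\psi|\le\frac{CS}\Lambda+C\sqrt{I\log\Lambda}+\varepsilon\le\frac S{20}+\Lambda^C\eta\sqrt S .$$
The inequality of arithmetic and geometric means finishes the proof. ∎

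## G Generalization

**Proof of Theorem 3.1.**

*Step 1: a contraction.* Suppose that every point of $4\mathcal B$ is balanced. We construct a function $\Psi$, independent of the choice of origin, with $G^2\le\Psi\le C\Lambda$ and
$$\Psi(0)\le\tfrac12\sup_{4\mathcal B}\Psi+\Lambda^Ch^{2\beta}. \tag{G.1}$$

For $d\ge2$ take $\Psi=G^2$, and let $\bar\eta=h^\beta+\sup_{4\mathcal B}G$. Part 1 of Lemma F.2, applied at each point of $2\mathcal B$, gives $S\lesssim\bar\eta^{3/2}$. Since $1/M=h^{\beta/2}$, (F.3) gives
$$G(0)^2\lesssim h^{\beta/2}\bar\eta^{3/2}+h\bar\eta^2+h^\beta\bar\eta .$$
By Young's inequality, $G(0)^2\le\bar\eta^2/4+\Lambda^Ch^{2\beta}$, which implies (G.1).

For $d=1$ take $\Psi=G^2+s|U'|$, where $s=\Lambda^{-C}/16$ with the constant $C$ from part 2 of Lemma F.2. That lemma and (F.3) give
$$s|U'(0)|\le\frac{sS}8+\frac{\eta^2}{16},\qquad G(0)^2\le\frac{\Lambda^CS}M+\frac{\eta^2}{16}+\Lambda^Ch^{2\beta}.$$
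Choose $M$ so large that $\Lambda^C/M\le s/8$. Then $\Psi(0)\le sS/4+\eta^2/8+\Lambda^Ch^{2\beta}$, which again implies (G.1).

*Step 2: the score.* Suppose $|\log(q/p)(y)|\le1$. By (E.2), every point within distance $10\ell\Lambda^3$ of $y$ is balanced. We can therefore iterate (G.1) $\lceil\Lambda^2\rceil$ times, and we obtain $G(y)\lesssim h^\beta$.

Both $p$ and $q$ are continuous and have the same integral over a period, so they agree at some point. Follow a segment of length at most $\sqrt d/h$ from that point. As long as $|\log(q/p)|\le1$, the bound on $G$ shows that $\log(q/p)$ has changed by only $\tilde O(h^{\beta-1})=o(1)$. So $|\log(q/p)|$ never reaches $1$. By periodicity, every point is balanced and $\|G\|_\infty\lesssim h^\beta$. In the original units this is the second bound in (3.3).

*Step 3: the density.* Appendix F now applies at every point, with $\eta\lesssim h^\beta$. By part 1 of Lemma C.2 and (F.2),
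$$\int\omega\alpha\,\nabla U\,dy=\int\omega\,\nabla U\,d\mu-\int\omega\,\nabla U\,d\tau=\tilde O(h^{2\beta}).$$
On $\mathcal B$ we have $|\alpha-\alpha_0|\lesssim h$ and, by (F.1), $|\nabla U|\lesssim h^\beta$. Hence the periodic function $\bar U=(\omega*U)/\int\omega$ satisfies $|\nabla\bar U|\lesssim h^{\beta+1}$ at the origin, and so at every point. Its period is $1/h$, so its oscillation is $\tilde O(h^\beta)$.

By (F.1), $\bar U(0)=1/t+\tilde O(h^\beta)$. That is, $\bar U=p/q+\tilde O(h^\beta)$ everywhere. Since $p/q=1$ somewhere, the first bound in (3.3) follows. Finally,
$$\mathrm{KL}(p\,\|\,q_\theta)=\int_{[0,1]^d}p\,\Big(\frac{q_\theta}p-1-\log\frac{q_\theta}p\Big)\le\Big\|\log\frac{q_\theta}p\Big\|_\infty^2 .\qquad∎$$

**Proof of Theorem 4.1.** Let $p_T$ be the pushforward of $p$ under $T$. The change-of-variables formula gives $\|\log p_T\|_{C^\beta}\le C$ uniformly over $\mathcal T$. Up to a term independent of $\theta$, $L(\theta,T)$ is the loss of $f_\theta$ on the points $T(X_i)$. By Lemma C.1, (C.1) holds for all $T$ at once.

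The proof above used only (C.1), the Hölder bound and stability. So it gives (3.3) for $q_\theta$ and $p_T$. It remains to note that $q_{\theta,T}/p=(q_\theta/p_T)\circ T$ and that $\nabla T$ is bounded. ∎

## H Optimization and Necessary Width

**Proof of Corollary 3.2.** By Fact J.1, for $k\le3$ the $k$-th derivative of $q_\theta(x)$ along a unit direction in $\theta$ is at most $Ch^{-k}q_\theta(x)$. Hence $\nabla L$ is $Ch^{-2}$-Lipschitz and $\nabla^2L$ is $Ch^{-3}$-Lipschitz, with $C$ depending only on $d$. The range of $L$ has length at most $C\Lambda$.

For part 1, apply Fact J.3 with $\epsilon=ch^3/(mn)^2$. Since $a_r\ge1/(2m)$, the point that it provides satisfies (3.2).

For part 2, let $\lambda$ be the step size. Each step lowers $L$ by at least $\frac\lambda2|\nabla L(\theta_k)|^2$, so $L(\theta_k)$ decreases to a limit $L_*$. If the limit is attained, the iterates are eventually constant. Otherwise, since $L$ is periodic and real analytic, Fact J.5 and concavity give, for large $k$ and some $c'>0$,
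$$(L(\theta_k)-L_*)^{1-s}-(L(\theta_{k+1})-L_*)^{1-s}\ge c'\,|\theta_{k+1}-\theta_k| .$$
So the iterates have finite length and converge to a stationary point. By Fact J.4, for almost every initialization the Hessian at this point is positive semidefinite. The limit is then stable. ∎

**Proof of Proposition 3.3.** The map $\theta\mapsto q_\theta$ is periodic and $Ch^{-d-1}$-Lipschitz from the $\ell_\infty$ norm to the sup norm. Its range is therefore covered by $n^{Cm}$ sup-norm balls of radius $\epsilon$.

Add to the constant density $c\,\epsilon^{-d/\beta}$ smooth mean-zero bumps with disjoint supports, height $3\epsilon$, radius $C\epsilon^{1/\beta}$ and arbitrary signs. This gives $2^{c\epsilon^{-d/\beta}}$ densities that satisfy (2.1) and are pairwise $6\epsilon$ apart. Each covering ball is within $\epsilon$ of at most one of them. Hence $n^{Cm}\ge2^{c\epsilon^{-d/\beta}}$. ∎

## I Related Work

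**Flows.** Mixtures of sigmoids are standard monotone layers (Huang et al., 2018; Ho et al., 2019), and flows on tori were studied by Rezende et al. (2020). Wang and Marzouk (2022) prove minimax rates for global likelihood maximizers over classes of triangular maps. Baptista et al. (2024) rule out spurious local minima in function space for a parameterization of unconstrained type. Neither result concerns local minima in the hidden-layer parameters of a finite network.

**Mean-field networks.** Chizat and Bach (2018) and Mei et al. (2018) prove global convergence in the infinite-width limit, using well-spread initializations or added noise. The closest model to ours is that of Javanmard et al. (2020), who train the centers of narrow bumps with frozen outer weights under the square loss. They treat strongly concave targets in the limit of infinitely many, infinitely narrow bumps, and leave the quantitative dependence on both parameters open.

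**Mixtures.** The density (3.1) is a location mixture with fixed weights and a uniform component. Estimators of this type go back to the convolution sieve (Geman and Hwang, 1982; Jones and Henderson, 2009). Mixture likelihoods can have bad local maxima (Jin et al., 2016; Chen et al., 2024), and particle methods can have suboptimal limits however many particles are used (Wang et al., 2026). On the positive side, Zhou et al. (2025) prove convergence of overparameterized gradient EM from random initialization for separated Gaussian mixtures. Balanov and Bendory (2026) rule out spurious maxima of the population likelihood for univariate Gaussian mixtures with free weights. Both assume that the target is itself a finite Gaussian mixture. Theorem 3.1 concerns the empirical loss and arbitrary smooth targets, and gives nearly optimal rates.

**Techniques.** The potential $U$ is essentially the gradient function of Lindsay (1983). Testing the Hessian on movements that leave the model unchanged to first order is familiar for coincident units (Liu et al., 2019; Balanov and Bendory, 2026). Lemma C.2 does this for units that are merely close. The identity in the proof outline is the integration by parts behind de Bruijn's identity. Deconvolving a smooth target to get high-order approximation by positive mixtures appears in Kruijer et al. (2010), and $\Pi$ is the regularized sinc kernel of sampling theory (Qian, 2003). Part 1 of Lemma F.2 follows the usual passage from quadrature rules to Marcinkiewicz–Zygmund inequalities, and is related to superconvergence in kernel interpolation (Schaback, 1999).

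## J Useful Facts

**Fact J.1** (The logistic kernel).

1. We have $\kappa(t)\le e^{-|t|}$. The function $\kappa$ is holomorphic and zero-free for $|\mathrm{Im}\,t|<\pi$, and $(\log\kappa)'=-\tanh(t/2)$ is bounded for $|\mathrm{Im}\,t|\le3$. Hence $|K(y+z)/K(y)-1|\le C|z|$ for real $y$ and complex $|z|\le3$, and $|\partial^\gamma K|\le C_\gamma K$. In particular, $|q(y+z)-q(y)|\le q(y)/2$ for complex $|z|\le c$.
2. We have $\hat\kappa(\xi)=\pi\xi/\sinh(\pi\xi)$. On the real line this decreases in $|\xi|$ and is comparable to $(1+|\xi|)e^{-\pi|\xi|}$. It is holomorphic and zero-free for $|\mathrm{Im}\,\xi|<1$. Its logarithmic derivative $1/\xi-\pi\coth(\pi\xi)$ is bounded for $|\mathrm{Im}\,\xi|\le3/4$.

**Lemma J.2** (Reproducing formula). *Suppose $F$ is holomorphic on a tube of width $c$, and $|F(z)|\le Ae^{|\mathrm{Re}\,z-y|}$ there for some real $y$. Then $|F(y)-\Pi*F(y)|\le\varepsilon A$. Consequently, for tame $F$ and $|y|\le n$,*
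$$|F(y)|+|\nabla F(y)|\le\Lambda^{C_0}\int_{B(y,R)}|F|+\varepsilon . \tag{J.1}$$

*Proof.* For $d=1$,
$$\Pi*F(y)=\int F(y-z)\,e^{-z^2/2}\,\frac{e^{iRz}-e^{-iRz}}{2\pi iz}\,dz .$$
Move the contour to $\mathrm{Im}\,z=-c/2$. There the term with $e^{-iRz}$ is at most $CAe^{-cR/2}$. Move the other term to $\mathrm{Im}\,z=c/2$, where it obeys the same bound. The residue at $0$ contributes $F(y)$. For general $d$, do this in each variable in turn.

For (J.1), apply the first claim to $F$ and to $\partial_iF$. Use $\Pi*\partial_iF=\partial_i\Pi*F$ and $|\Pi(z)|+|\nabla\Pi(z)|\le\Lambda^{C_0}e^{-|z|^2/4}$. ∎

**Fact J.3** (Jin et al., 2021). Let $L$ have an $\ell_1$-Lipschitz gradient and an $\ell_2$-Lipschitz Hessian, and let $\epsilon,\delta>0$. Run $\theta_{k+1}=\theta_k-\lambda(\nabla L(\theta_k)+Z_k)$, where $\lambda=\tilde\Theta(1/\ell_1)$ and the $Z_k$ are independent isotropic Gaussian vectors with $(\mathbb E|Z_k|^2)^{1/2}=\tilde\Theta(\epsilon)$. With probability at least $1-\delta$, some iterate among the first $\tilde O(\ell_1(L(\theta_0)-\inf L)/\epsilon^2)$ satisfies $|\nabla L|\le\epsilon$ and $\nabla^2L\succeq-\sqrt{\ell_2\epsilon}\,I$. Here the tildes hide polylogarithmic factors in all parameters, including the dimension of $\theta$ and $1/\delta$.

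**Fact J.4** (Lee et al., 2019). Let $L$ be $C^2$ with an $\ell_1$-Lipschitz gradient, and run gradient descent with a constant step size below $1/\ell_1$. The initializations from which it converges to a stationary point with a negative Hessian eigenvalue form a Lebesgue null set.

**Fact J.5** (Łojasiewicz, 1963). Let $L$ be real analytic on a compact torus, and let $L_*\in\mathbb R$. There are $s\in(0,1)$ and $C'>0$ such that $|L-L_*|^s\le C'|\nabla L|$ wherever $|L-L_*|$ is sufficiently small.
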